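\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\QCTL}{\mathrm{QCTL}}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Ag}{\Sigma}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\CT}{\mathfrak{C}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\angles}[1]{\langle#1\rangle}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\defeq}{\mathrel{\hat{=}}}
\newcommand{\parag}[1]{\vspace{2mm}\noindent{\bf #1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\dashv$}

\title{Quantified $\CTL^*$ with $\omega$-automatic Preferences:\\
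The Theory of a Finite Concurrent Game Model Is\\
Decidable or Equivalent to Second-order Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified $\CTL^*$ with a binary preference operator was proposed by Guelev as a language for solution concepts in concurrent games with temporary coalitions. The known model-checking procedures assume that every player tells apart only finitely many classes of plays. We determine exactly how far this assumption can be relaxed when the preferences are $\omega$-automatic, that is, recognised by automata which read two plays in step. We assign a \emph{width} to every finite game model with such preferences. If the width is finite, then the theory of the model under the tree semantics is decidable, and every definable solution concept which has a solution has a computable finite-memory one. If the width is infinite, then the theory is many-one equivalent to true second-order arithmetic. We prove the same dichotomy for the monadic second-order theory of the full finitely branching tree, expanded by any finite list of $\omega$-automatic relations on branches, of any arities. Whether the width is finite is a $\Sigma^0_1$-complete problem, already for two players with discounted-sum payoffs.
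\end{abstract}

\noindent{\bf keywords:} preference, temporary coalitions, rational synthesis, $\omega$-automatic relations, monadic second-order logic.

\section*{Introduction}

Logics such as Alternating-time Temporal Logic \cite{AHK02} and Strategy Logic \cite{MMV10} allow one decision procedure to answer many questions about a game. In rational synthesis \cite{FKL10}, this means that a solution concept can be handled as soon as it has been written down as a formula. Guelev \cite{Gue20} extended this approach to players who rank several objectives and may change allies at every step. His language, which we call $\QCTL^*_<$, quantifies over strategies and coalition structures by means of propositional quantifiers, and compares plays by means of an operator $<_i$ for each player $i$. The algorithmic treatment of given games in \cite{Gue20} and its sequel \cite{Gue25} rests on one assumption: the preference of each player partitions the plays into finitely many $\LTL$-definable classes of indiscernible ones. Then $<_i$ can be eliminated.

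This assumption excludes a player who wants to reach a target as early as possible, or who maximises a discounted sum. The first preference is \emph{$\omega$-automatic}, and so is the second if the discount factor is the reciprocal of an integer \cite{BCV18}. Games with $\omega$-automatic preferences were introduced in \cite{BGR25}. Algorithms are known for particular problems about them, notably for Nash equilibria \cite{BGR25,BFGR26}. The recent algorithm for subgame perfection \cite{BGMR26} again assumes finitely many classes, as does the work on ordered objectives \cite{BBMU12}. This leaves the question of which games with infinitely many classes admit a decision procedure for the whole language.

In this paper we answer this question for all finite concurrent game models with $\omega$-automatic preferences. Call two histories of the same length \emph{coupled} if, for some player, comparing their continuations takes infinitely many classes. The \emph{width} of a model is the supremum of the sizes of the connected components of this relation. We prove the following.
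\begin{itemize}
\item If the width is finite, then the $\QCTL^*_<$ theory of the model is decidable. Rational synthesis with temporary coalitions is then solvable, with finite memory, for every definable solution concept. Models which satisfy the assumption of \cite{Gue20} have width $1$.
\item If the width is infinite, then the theory of that single model is many-one equivalent to true second-order arithmetic. Hence no intermediate degree of undecidability occurs.
\item Finite width can be confirmed by an algorithm, but is undecidable, even for two players with discounted-sum payoffs. Hence no decidable criterion can replace ours.
\end{itemize}

Our proofs use neither the order properties of preferences nor the fact that they are binary. The main theorem is therefore a classification of the expansions of Rabin's tree \cite{Rab69} by finitely many $\omega$-automatic relations. One such expansion, by the equal-level relation, has long been known to have an undecidable monadic theory, cf.\ \cite{Tho92,STW11}. In general the equal-level relation is not at hand. A relation may synchronise only a thin part of the tree, or, like eventual equality of branches, ignore every finite part of it. We show that there are just two cases. Either an equivalence relation which resembles eventual equality is definable, or enough of the equal-level relation is definable to cover all coupled pairs. With infinite width, both cases lead to arithmetic.

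\section{Preliminaries}

\parag{Concurrent Game Models}
A finite CGM for a set of players $\Ag$ is a tuple $M=\angles{W,w_I,\angles{\Act_i:i\in\Ag},o,V}$ with finite sets of states $W$ and actions $\Act_i$, an initial state $w_I$, an outcome function $o:W\times A\to W$ and a valuation $V$. Here $A\defeq\prod_{i\in\Ag}\Act_i$ is the set of global decisions. We assume $|A|\geq 2$. Decisions determine states, so we identify the unwinding of $M$ with the tree $A^*$. Its nodes are \emph{histories} and its branches $x\in A^\omega$ are \emph{plays}. As in \cite{Gue20}, for each $a\in A$ a proposition $\hat a$ holds exactly at the histories which end in $a$.

Every player $i$ has a strict partial order $<_i$ on plays, where $x<_iy$ means that $i$ prefers $y$. A preference on sequences of states induces one on $A^\omega$. Plays $x,y$ are \emph{indiscernible} to $i$, written $x\sim_iy$, if they have the same plays above them and the same plays below them.

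\parag{Temporary Coalitions}
A \emph{strategy profile with temporary coalitions} (SPTC, \cite{Gue20}) assigns to every history a global decision and a partition of $\Ag$. It is thus a labelling of $A^*$ by a finite set, and can be named by a tuple of propositions, one for each label. It has \emph{finite memory} if every label occurs on a regular set of histories.

\parag{$\omega$-automatic Relations}
Bold letters denote tuples indexed by a finite set $I$. Tuples are concatenated componentwise, and $\bm x|_J$ is the restriction of $\bm x$ to $J\subseteq I$. We identify $(A^\omega)^I$ with $(A^I)^\omega$, and regard $(A^I)^*$ as the set of tuples of words of a common length. A relation $P\subseteq(A^\omega)^I$ is \emph{$\omega$-automatic} if it is an $\omega$-regular language over $A^I$. Its \emph{residual} by $\bm s\in(A^I)^*$ is
\[P_{\bm s}\defeq\{\bm x:\bm s\bm x\in P\}.\]
For $K\subseteq I$ and $\bm z\in(A^\omega)^{I\setminus K}$, the \emph{section} $P(\cdot,\bm z)$ is $\{\bm x\in(A^\omega)^K:(\bm x,\bm z)\in P\}$. We call ultimately periodic words, and tuples of them, \emph{lassos}. We use three known facts.
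\begin{itemize}
\item[(F1)] The $\omega$-automatic relations are effectively closed under first-order definitions and under sections by lassos. Each is accepted by a deterministic parity automaton (DPA), and so has finitely many residuals. Each nonempty one contains a lasso, which can be computed \cite{Tho97}.
\item[(F2)] It is decidable whether an $\omega$-automatic relation is a finite union of products of $\omega$-regular languages \cite{LS19}.
\item[(F3)] The monadic second-order ($\MSO$) theory of a regular labelled tree is decidable, uniformly in a finite presentation of the tree. A formula which is satisfiable in such a tree is satisfied by regular sets, which can be computed \cite{Rab69,Rab72}.
\end{itemize}
Let $E$ be an $\omega$-automatic equivalence relation. By (F1), we can repeatedly choose a lasso outside the classes found so far and compute its class. If $E$ has infinite index, this produces infinitely many pairwise inequivalent lassos. Otherwise it produces an automaton and a lasso representative for every class. In particular, (F2) decides whether $E$ has finite index.

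\parag{$\mathbf{QCTL}^*$ with Preference}
$\QCTL^*_<$ extends $\CTL^*$ with past by state formulas $\exists p\,\varphi$ and $\psi_1<_i\psi_2$, where $\psi_1,\psi_2$ are $\LTL$ formulas with past, which may contain quantified propositions. We use the tree semantics, so $p$ ranges over all subsets of $A^*$. Following \cite{Gue20}, $\psi_1<_i\psi_2$ holds at a history $u$ iff $x_1<_ix_2$ for all plays $x_1,x_2$ through $u$ which satisfy $\psi_1$ and $\psi_2$, respectively, at position $|u|+1$. The \emph{theory of $M$} is the set of state formulas which hold at the empty history.

\parag{Tree Structures}
A \emph{tree structure} is a tuple $\T=\angles{A^*,\angles{S_a:a\in A},R_1,\ldots,R_r}$, where $S_a=\{(u,ua):u\in A^*\}$ and the $R_j$ are $\omega$-automatic relations on plays, of any positive arities. In $\MSO$ over $\T$, a play is represented by the set of its prefixes, and $R_j$ is false of sets which do not represent plays. \emph{Definable} means $\MSO$-definable. The following are definable: the prefix order, regular sets of nodes, being a play, and the relation $x=u\pi$ between $x$ and $u$, for any fixed lasso $\pi$. So is the equivalence generated by a definable relation on nodes.

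For a finite CGM $M$ with $\omega$-automatic preferences, let $\T_M$ be the tree structure with the relations $<_i$, $i\in\Ag$. The next lemma extends the correspondence between $\QCTL^*$ and $\MSO$ \cite{LM14}.

\begin{lemma}\label{translation}
There are computable, truth-preserving translations in both directions between $\QCTL^*_<$ at the empty history of $M$ and $\MSO$ over $\T_M$. Free propositional variables correspond to free set variables.
\end{lemma}
\begin{proof}
The propositions of $M$ denote regular sets of histories, and every semantic clause of $\QCTL^*_<$ can be written in $\MSO$. Conversely, write $\MSO$ with set variables only. The atoms are $X\subseteq Y$, ``$ua\in Y$ for some $u\in X$'', and $X<_iY$. With $p,q$ standing for $X,Y$, translate the first two as $\forall\Box(p\Rightarrow q)$ and $\exists\Diamond(p\wedge\Next(\hat a\wedge q))$, and translate set quantifiers as propositional ones. This already yields a formula $\mathit{play}(p)$ which says that $p$ represents a play. Translate the third atom as $\mathit{play}(p)\wedge\mathit{play}(q)\wedge(\Box p<_i\Box q)$.
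\end{proof}

\emph{True second-order arithmetic} is the set of second-order sentences true in $\angles{\Nat,+,\cdot}$.

\section{Clusters of Histories and the Width of a Model}

In this section we define width and state the dichotomy. We first describe when some arguments of a relation interact with the others through a finite amount of information.

\parag{Splits}
Given $P\subseteq(A^\omega)^I$ and $J\subseteq I$, define an equivalence on $(A^\omega)^J$ by
\[\bm x\equiv_{P,J}\bm y\quad\mbox{iff}\quad\mbox{for all }\bm z\in(A^\omega)^{I\setminus J},\ \ (\bm x,\bm z)\in P\leftrightarrow(\bm y,\bm z)\in P.\]
We call $J$ a \emph{split} of $P$ if $\equiv_{P,J}$ has finite index. Indices $j,l\in I$ are \emph{linked in $P$} if every split contains both or neither.

\begin{lemma}\label{splits}
\begin{enumerate}
\item The splits of $P$ form a Boolean algebra of subsets of $I$. Hence $J$ is a split iff no index in $J$ is linked to an index outside $J$.
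\item A split of $P$ is a split of every residual of $P$.
\item If $J$ is a split of $P$ and $\bm z\in(A^\omega)^{I\setminus K}$, then $J\cap K$ is a split of $P(\cdot,\bm z)$.
\item A common split of finitely many relations is a split of their Boolean combinations.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The empty set is a split. If $\equiv_{P,J}$ has $n$ classes, then $\equiv_{P,I\setminus J}$ has at most $2^n$. Let $J$ and $K$ be splits. Write tuples as $(\bm a,\bm b,\bm c,\bm d)$, with the four parts indexed by $J\cap K$, $J\setminus K$, $K\setminus J$ and the rest of $I$. Let $(\bm c_h,\bm d_h)$, $h\leq n$, represent the classes of $\equiv_{P,I\setminus J}$. Suppose that $(\bm a,\bm c_h)\equiv_{P,K}(\bm a',\bm c_h)$ for all $h$. Given $\bm b,\bm c,\bm d$, let $(\bm c_h,\bm d_h)$ represent $(\bm c,\bm d)$. Then
\[P(\bm a,\bm b,\bm c,\bm d)\leftrightarrow P(\bm a,\bm b,\bm c_h,\bm d_h)\leftrightarrow P(\bm a',\bm b,\bm c_h,\bm d_h)\leftrightarrow P(\bm a',\bm b,\bm c,\bm d).\]
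So $\bm a\equiv_{P,J\cap K}\bm a'$, and $J\cap K$ is a split. The atoms of this Boolean algebra are the classes of linked indices.

(2) The class of $\bm x$ for $P_{\bm s}$ is determined by the class of $\bm s|_J\,\bm x$ for $P$.

(3) The class of $\bm x$ for the section is determined by the class of $(\bm x,\bm z|_{J\setminus K})$ for $P$.

(4) The classes of $\bm x$ for the given relations determine its class for the combination.
\end{proof}

\begin{definition}\label{width}
Let $\T$ be a tree structure. Nodes $u,v\in A^n$ are \emph{coupled} if there are a relation $R\subseteq(A^\omega)^I$ of $\T$, a tuple $\bm s\in(A^I)^n$, and indices $j,l$ linked in $R_{\bm s}$, such that $s_j=u$ and $s_l=v$. A \emph{cluster} is a class of the equivalence relation on $A^*$ generated by coupling. The \emph{width} of $\T$ is the supremum of the sizes of its clusters. The width of a model $M$ is that of $\T_M$.
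\end{definition}

The members of a cluster have the same length. In a game, distinct histories $u,v$ of the same length are coupled iff, for some $i$, one of the sets $\{(x,y):ux<_ivy\}$ and $\{(x,y):vx<_iuy\}$ is not a finite union of rectangles.

\begin{theorem}[dichotomy]\label{main}
Let $\T$ be the expansion of the tree $A^*$ by finitely many $\omega$-automatic relations on plays.
\begin{enumerate}
\item If the width of $\T$ is finite, then its $\MSO$ theory is decidable, and every satisfiable formula $\varphi(X_1,\ldots,X_n)$ is satisfied by regular sets. A single algorithm, given $\varphi$ and automata for any $\T$ of finite width, decides satisfiability and computes such sets.
\item If the width of $\T$ is infinite, then its $\MSO$ theory is many-one equivalent to true second-order arithmetic.
\end{enumerate}
\end{theorem}

We prove the two parts in Sections \ref{finiteSection} and \ref{infiniteSection}. Lemma \ref{translation} gives the form for games.

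\begin{corollary}\label{games}
Let $M$ be a finite CGM with $\omega$-automatic preferences. If $M$ has finite width, then its theory is decidable. Moreover, given a $\QCTL^*_<$ condition on an SPTC, one can decide whether some SPTC satisfies it, and if so compute one with finite memory. If $M$ has infinite width, then its theory is many-one equivalent to true second-order arithmetic.
\end{corollary}

One such condition is that, after every history, no group of players can make all its members better off by deviating together for one step and then returning to the profile. It is definable because the play which a profile generates from a given history is definable.

\begin{example}
(a) If every $\sim_i$ has finite index, then no two distinct indices are linked in any residual, and the width is $1$.

(b) Let every player compare two plays by the first decision at which they differ, using a linear order on $A$ which depends on the player and the current state. Every $\sim_i$ has continuum many classes. The residuals by pairs of distinct histories are empty or full, so the width is again $1$.

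(c) Let every player $i$ minimise the time $\tau_i(x)\in\Nat\cup\{\infty\}$ of the first visit to a target set of states. Call a history \emph{open for $i$} if $\tau_i$ takes infinitely many values on the plays through it. Distinct histories of the same length are coupled iff both are open for the same player. Hence the theory is decidable iff the number of open histories of length $n$ is bounded independently of $n$. For instance, suppose that $m\geq1$ first decisions lead to waiting states, in each of which exactly one decision continues the wait, and that all other decisions lead to a common target. Then the width is $m$.
\end{example}

\parag{The tree of clusters}
We list the members of every cluster in lexicographic order. A member's place in this list is its \emph{position}.

\begin{lemma}\label{types}
For every cluster $C$, the set $CA$ is a union of clusters, which we call the \emph{children} of $C$ and order by their least members. One can assign a \emph{type} to every cluster so that:
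\begin{enumerate}
\item the type determines the size, and there are finitely many types of each size;
\item the type of the root cluster $\{\varepsilon\}$ is computable;
\item from the type of $C=\{c_1<\cdots<c_m\}$ one can compute the types of its children and, for all $j$ and $a$, the child which contains $c_ja$ and the position of $c_ja$ in it.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{splits}(2), if $ua$ and $vb$ are coupled, then so are $u$ and $v$. This proves the first claim.

The coupled pairs form a regular language over $A\times A$. An automaton guesses $R$, $j$, $l$ and the other components of $\bm s$, and runs a DPA for $R$. It accepts if $j$ and $l$ are linked in the relation accepted from the state reached, which is decidable by (F2). Let $B$ be a deterministic version of this automaton. The type of $C$ is the $m\times m$ matrix of the states which $B$ reaches on the pairs $(c_j,c_l)$. It determines the state of $B$ on every pair $(c_ja,c_lb)$, and hence the partition of $CA$ into clusters and their types. The order on $CA$ is the lexicographic order of the pairs $(j,a)$.
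\end{proof}

Thus the clusters form a finitely branching tree $\CT$, labelled by types. Clusters of the same type have isomorphic subtrees. Exploring the types which are reachable from the root terminates iff the width is finite.

\parag{Related Work on Width and Undecidability}
The idea that decidable monadic theories come from tree-like structure is due to Seese \cite{See91}. Courcelle and Oum \cite{CO07} proved that graph classes of unbounded clique-width have undecidable theories in $\MSO$ with a parity predicate. Clusters are analogous to the red components of a contraction sequence, whose size characterises bounded clique-width of finite graphs \cite{BKRT22}. Here the sequence is fixed: it is given by the levels of the tree. We do not use these results. They concern finite graphs, and do not determine the degree of an undecidable theory. Lemma \ref{splits}(1) is a version of the closure of variable decompositions under common refinement \cite{CKL01}. Analysing an $\omega$-automatic equivalence through eventual equality, as we do in Section \ref{infiniteSection}, is an idea from the study of counting quantifiers, cf.\ \cite{KRB08}.

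\section{Reasoning with Clusters of Bounded Size}
\label{finiteSection}

Assume that $\T$ has finite width $m$. Then $\CT$ is a regular tree, and a presentation of it can be computed. We \emph{code} a set $X\subseteq A^*$ by the $m$ sets
\[X^j\defeq\{C:C\mbox{ has a $j$th member, and that member is in }X\}.\]
By Lemma \ref{types}, being a code, inclusion and the successor relations are definable in $\CT$. Hence so is being the code of a play. It remains to define the relations $R_j$ in $\CT$.

As long as several plays pass through the same clusters, an automaton can read them together along one path of $\CT$. When they part, finitely many classes suffice for each of the resulting groups. The following invariant allows us to repeat this argument within each group.

Let $C$ be a cluster and $\bm u\in C^I$. We say that $P\subseteq(A^\omega)^I$ \emph{fits} $\bm u$ if, for every $\bm s\in(A^I)^*$ and every cluster $D$, the set $\{j\in I:u_js_j\in D\}$ is a split of $P_{\bm s}$. By Definition \ref{width} and Lemma \ref{splits}(1), every relation of $\T$ fits the tuple of empty words.

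\begin{lemma}\label{fit}
Let $P$ fit $\bm u$, let $\bm s\in(A^I)^*$, and let $D$ be a cluster such that $J\defeq\{j:u_js_j\in D\}$ is nonempty. Then every class $Z$ of $\equiv_{P_{\bm s},J}$ fits $(\bm u\bm s)|_J$.
\end{lemma}
\begin{proof}
Since $J$ is a split of $P_{\bm s}$, there are finitely many sections $P_{\bm s}(\cdot,\bm z)$ with $\bm z\in(A^\omega)^{I\setminus J}$, and $Z$ is a Boolean combination of them. Fix $\bm t\in(A^J)^*$ and a cluster $D'$, and put $J'\defeq\{j\in J:u_js_jt_j\in D'\}$. By Lemma \ref{splits}(4), it suffices to show that $J'$ is a split of the residual by $\bm t$ of each of these sections.

Write $\bm z=\bm t'\bm z'$ with $|\bm t'|=|\bm t|$, and put $\bm r\defeq\bm s(\bm t,\bm t')$. The residual in question is $P_{\bm r}(\cdot,\bm z')$. The set $\{j\in I:u_jr_j\in D'\}$ is a split of $P_{\bm r}$, and its intersection with $J$ is $J'$. Now apply Lemma \ref{splits}(3).
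\end{proof}

\begin{lemma}\label{elimination}
For every $\omega$-automatic $P\subseteq(A^\omega)^I$, $I\neq\emptyset$, one can compute an $\MSO$ formula $\varphi_P$ over $\CT$ with the following property. Whenever $C$ is a cluster, $P$ fits $\bm u\in C^I$ and $\bm x\in(A^\omega)^I$, the formula $\varphi_P$ holds of $C$ and the codes of the plays $u_jx_j$ iff $\bm x\in P$.
\end{lemma}
\begin{proof}
We use induction on $|I|$. Consider the clusters, from $C$ downwards, which contain a prefix of every play $u_jx_j$. They form a definable path in $\CT$ which starts at $C$. By Lemma \ref{types}(3), the successive letters of $\bm x$ along this path can be read from the codes and the types. This includes the letter which follows the last cluster, if there is one. So the run of a DPA for $P$ on these letters is definable. If the path is infinite, $\varphi_P$ says that the run is accepting. The path is always infinite if $|I|=1$.

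Otherwise let $C'$ be its last cluster. Write $\bm x=\bm s\bm y$, where $\bm u\bm s$ lies on the level of the children of $C'$. The plays enter $h\geq2$ different children $D_1,\ldots,D_h$, and this partitions $I$ into sets $J_1,\ldots,J_h$. The formula makes a finite case distinction on the numbers of these children, on the partition, and on the state reached by the DPA after $\bm s$. That state determines $P_{\bm s}$. Since $P$ fits $\bm u$, we need only the cases in which all the $J_l$ are splits of $P_{\bm s}$. These cases can be recognised by (F2).

Replacing one part of $\bm y$ at a time shows that the truth of $\bm y\in P_{\bm s}$ depends only on the $\equiv_{P_{\bm s},J_l}$-classes of the tuples $\bm y|_{J_l}$. These classes are $\omega$-automatic, finite in number, and computable. So we can list the tuples of classes $(Z_1,\ldots,Z_h)$ whose product is contained in $P_{\bm s}$. By Lemma \ref{fit} and the induction hypothesis, $\varphi_{Z_l}$, applied to $D_l$ and the plays indexed by $J_l$, expresses $\bm y|_{J_l}\in Z_l$. In the case at hand, $\varphi_P$ is the disjunction, over the listed tuples, of the conjunctions of these formulas.
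\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Applied at the root, Lemma \ref{elimination} defines every $R_j$ in $\CT$. Hence $\MSO$ over $\T$ translates effectively into $\MSO$ over $\CT$, which is decidable by (F3). If the translation of $\varphi$ is satisfiable, then (F3) provides codes which are recognised by a finite automaton reading paths of $\CT$. A finite automaton reading $u\in A^*$ can maintain the type of the cluster of $u$, the position of $u$ in it, and the state of the former automaton at that cluster. So the coded subsets of $A^*$ are effectively regular.
\end{proof}

\section{Reasoning with No Bound on the Size of Clusters}
\label{infiniteSection}

The $\MSO$ theory of every tree structure reduces to true second-order arithmetic, because nodes can be coded by numbers and acceptance by a DPA is arithmetical. This section is about the converse reduction.

\parag{A sufficient condition for arithmetic}
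An \emph{interleaving} in $\T$ is an equivalence relation on a set $N$ of prefixes of one play, which has infinitely many infinite classes and is definable with set parameters.

\begin{lemma}\label{arithmetic}
If $\T$ has an interleaving, then true second-order arithmetic many-one reduces to the $\MSO$ theory of $\T$.
\end{lemma}
\begin{proof}
Fix the defining formula. It is expressible in $\MSO$ that given values of $N$ and of the parameters yield an interleaving. Indeed, a subset of $N$ is infinite iff it is nonempty and has no longest element, and classes can be represented by their shortest elements.

For any such values, let $\Omega$ be the countably infinite set of the infinite classes. Let two sets $X,Y\subseteq N$ code the relation which consists of the pairs $([u],[v])\in\Omega^2$ such that $u\in X$ and $v$ is the shortest element of $Y$ which is longer than $u$. Every relation $\{(c_1,d_1),(c_2,d_2),\ldots\}\subseteq\Omega^2$ has a code. To see this, choose $u_1\in c_1$, $v_1\in d_1$, $u_2\in c_2$, $v_2\in d_2,\ldots$ of increasing lengths, and put $X=\{u_1,u_2,\ldots\}$ and $Y=\{v_1,v_2,\ldots\}$.

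Thus we can quantify over the elements of $\Omega$ and over all binary relations on it. In particular we can choose an order of type $\omega$ on $\Omega$ and define arithmetic from it. We have $a+b=c$ iff $a\leq c$ and there is a bijection from $[0,b)$ to $[a,c)$. We have $ab=c$ iff some function $f$ satisfies $f(0)=0$, $f(n+1)=f(n)+a$ for all $n$, and $f(b)=c$. An arithmetical sentence is translated into the statement that it holds for some such choice of $N$, the parameters and the order. Every such choice gives the standard model with all its subsets.
\end{proof}

\parag{Flat equivalence relations}
Write $\bm x=^*\bm y$ if $\bm x,\bm y\in(A^I)^\omega$ differ in only finitely many positions. An equivalence $E$ on $(A^\omega)^I$ is \emph{flat} if there is a number $b$ such that every $=^*$-class meets at most $b$ classes of $E$. For example, $=^*$ itself is flat and has infinite index. We shall use the following observation.
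\begin{itemize}
\item[$(*)$] If an $\omega$-automatic equivalence $E$ is not flat, then for every $L$ there are $\bm w_1,\ldots,\bm w_L\in(A^I)^*$ of a common length and a lasso $\bpi$ such that $\bm w_1\bpi,\ldots,\bm w_L\bpi$ are pairwise inequivalent.
\end{itemize}
Indeed, $L$ pairwise inequivalent members of one $=^*$-class provide the $\bm w_g$ and a common tail. The suitable tails form a nonempty $\omega$-automatic set, which contains a lasso.

We call an equivalence $E$ on $(A^\omega)^I$ \emph{available at} $\bm u\in(A^*)^I$ if it is $\omega$-automatic and the relation $\{(\bm u\bm x,\bm u\bm y):\bm x\,E\,\bm y\}$ is definable in $\T$. It is \emph{available} if it is available at some tuple.

\begin{lemma}\label{flat}
If some available equivalence is flat and has infinite index, then $\T$ has an interleaving.
\end{lemma}
\begin{proof}
Choose such an equivalence $E$ with $|I|$ minimal, and let $b$ witness flatness. Clearly $I\neq\emptyset$. For $\bm s\in(A^I)^*$, let $\bm x\,E_{\bm s}\,\bm y$ mean $\bm s\bm x\,E\,\bm s\bm y$. There are finitely many relations $E_{\bm s}$, and all are available and flat with bound $b$. If $E_{\bm s}$ has infinite index, then so does $E_{\bm s\bm a}$ for some letter $\bm a\in A^I$. Hence there are $\bm s$ and a nonempty $\bm t$ such that $E_{\bm s}=E_{\bm s\bm t}$ has infinite index. Replacing $E$ by $E_{\bm s}$, we may assume that
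\begin{equation}\label{shift}
\bm x\,E\,\bm y\quad\mbox{iff}\quad\bm t\bm x\,E\,\bm t\bm y.
\end{equation}
Let $E$ be available at $\bm u$.

\smallskip\noindent
\emph{Step 1: for some $d\geq1$, the set of tuples $\{\bm u\bm t^{dk}:k\in\Nat\}$ is definable.}
This is clear if $|I|=1$. Otherwise, for every nonempty $J\subsetneq I$, define
\[\bm x\,E^J\,\bm y\quad\mbox{iff}\quad(\bm x,\bm z)\,E\,(\bm y,\bm z)\mbox{ for all }\bm z\in(A^\omega)^{I\setminus J}.\]
This equivalence is available at $\bm u|_J$. Suppose that it has finite index, with lasso representatives $\bm x_1,\ldots,\bm x_n$. Then every $E$-class contains a tuple of the form $(\bm x_h,\bm z)$. So, for some $h$, the relation $(\bm x_h,\bm z)\,E\,(\bm x_h,\bm z')$ between $\bm z$ and $\bm z'$ has infinite index. It is also flat and available, which contradicts minimality. Hence $E^J$ has infinite index. By minimality again, $E^J$ is not flat.

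Let a DPA for $E$ have $q$ states, and put $L\defeq b^{2^q}+1$. Apply $(*)$ to each $E^J$ to obtain $\bm w^J_1,\ldots,\bm w^J_L$ and $\bpi^J$. Let $d$ exceed the lengths of all the $\bm w^J_g$. For $\bm k\in\Nat^I$, put $\bm t^{[\bm k]}\defeq\angles{t_j^{dk_j}:j\in I}$. Consider the following test on the tuple of nodes $\bm u\bm t^{[\bm k]}$:
\begin{quote}
for every nonempty $J\subsetneq I$ and all $g\neq h$, there is a $\bm z\in(A^\omega)^{I\setminus J}$ such that $\bm t^{[\bm k]}(\bm w^J_g\bpi^J,\bm z)$ and $\bm t^{[\bm k]}(\bm w^J_h\bpi^J,\bm z)$ are not $E$-equivalent.
\end{quote}
The test is definable, since it appends fixed lassos to the nodes indexed by $J$ and quantifies over plays through the other nodes. By (\ref{shift}), it succeeds if $\bm k$ is constant.

Suppose that $\bm k$ is not constant. Let $\kappa$ be its least entry, let $J\defeq\{j:k_j=\kappa\}$, and put $n\defeq d\kappa|\bm t|+|\bm w^J_1|$. For $j\notin J$, the word $t_j^{dk_j}$ has length at least $n$. Therefore
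\[\bm t^{[\bm k]}(\bm w^J_g\bpi^J,\bm z)=\bm p_g\,\bm y(\bm z),\]
where $\bm p_g\in(A^I)^n$ does not depend on $\bm z$, and $\bm y(\bm z)$ does not depend on $g$. For each $\bm z$, the condition $\bm p_g\bm y(\bm z)\,E\,\bm p_h\bm y(\bm z)$ defines an equivalence on $\{1,\ldots,L\}$. By flatness it has at most $b$ classes. It is determined by the set of states from which the DPA accepts $(\bm y(\bm z),\bm y(\bm z))$. So at most $2^q$ equivalences arise, and their intersection has fewer than $L$ classes. Hence some $g\neq h$ are equivalent for every $\bm z$, and the test fails. As the sets $u_j(t_j^d)^*$ are regular, Step 1 follows. From now on we write $\bm t$ for $\bm t^d$, which preserves (\ref{shift}).

\smallskip\noindent
\emph{Step 2: infinitely many classes recur.}
Say that an $E$-class \emph{recurs for} a lasso $\bm y$ if it contains $\bm t^k\bm y$ for infinitely many $k$. The words $\bm t^k\bm y$, $k\in\Nat$, lie in finitely many $=^*$-classes, and so in finitely many $E$-classes. Hence, for all large $k$, the class of $\bm t^k\bm y$ recurs for $\bm y$. Take any $n$ pairwise inequivalent lassos. By (\ref{shift}), they remain pairwise inequivalent when prefixed by $\bm t^k$. For large $k$ this gives $n$ distinct recurring classes. Consequently there are distinct classes $Z_0,Z_1,\ldots$ and lassos $\bm y_0,\bm y_1,\ldots$ such that $Z_n$ recurs for $\bm y_n$.

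\smallskip\noindent
\emph{Step 3: the interleaving.}
Let $c:\Nat\to\Nat$ take every value infinitely often. Choose $k_0<k_1<\cdots$ inductively so that the tuples $\bm x^e\defeq\bm t^{k_e}\bm y_{c(e)}$ satisfy two conditions:
\begin{itemize}
\item $\bm x^e\in Z_{c(e)}$;
\item each component $x^e_j$ either equals $t_j^\omega$ or does not have $t_j^{k_{e+1}}$ as a prefix.
\end{itemize}
For each $j\in I$ we use two parameters. One is $N_j\defeq\{u_jt_j^{k_e}:e\in\Nat\}$. The other is the set $Y_j$ of all prefixes of the plays $u_jx^e_j$, $e\in\Nat$.

Let $v=u_jt_j^{k_e}$, and let $v'$ be the next element of $N_j$. Every play $u_jx^{e'}_j$ with $e'\neq e$ either avoids $v$ or passes through $v'$. Hence $u_jx^e_j$ is definable from $v$. If some play passes through $v$, avoids $v'$, and has all its prefixes in $Y_j$, then that play is $u_jx^e_j$. If there is no such play, then $u_jx^e_j=u_jt_j^\omega$.

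Fix $l\in I$. By Step 1, the tuple $\bm u\bm t^{k_e}$ is definable from its $l$th component, and therefore so is $\bm u\bm x^e$. Thus the relation $\bm x^e\,E\,\bm x^{e'}$ is definable on $N_l$. It holds iff $c(e)=c(e')$, so it is an interleaving.
\end{proof}

\parag{Recovering equality of levels}
When Lemma \ref{flat} does not apply, coupled nodes can be recognised as having the same length.

\begin{lemma}\label{levels}
Suppose that no available equivalence of infinite index is flat. Then there is a definable equivalence $\approx$ on $A^*$ such that the members of each cluster are $\approx$-equivalent, and $\approx$-equivalent nodes have the same length.
\end{lemma}
\begin{proof}
Let $q$ bound the numbers of states of DPAs for the relations of $\T$. Consider one such relation $R\subseteq(A^\omega)^I$, a residual $P=R_{\bm s}$, and a set $J\subseteq I$ which is not a split of $P$. The equivalence $\equiv_{P,J}$ has infinite index and is available at $\bm s|_J$. So it is not flat. By $(*)$, choose pairwise inequivalent $\bm w_0\bpi,\ldots,\bm w_q\bpi$ for it. There are finitely many triples $(R,P,J)$. Let $d$ exceed the lengths of all the words $\bm w_g$ chosen for them.

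For a tuple $\bm v\in(A^*)^I$ of nodes of arbitrary lengths, let $\gamma_{R,P}(\bm v)$ say the following:
\begin{itemize}
\item the lengths of the $v_j$ are congruent modulo $d$;
\item for every $J$ which is not a split of $P$, and all $g\neq h$, there is a $\bm z\in(A^\omega)^{I\setminus J}$ such that exactly one of $\bm v(\bm w_g\bpi,\bm z)$ and $\bm v(\bm w_h\bpi,\bm z)$ is in $R$. Here the $\bm w_g$ and $\bpi$ are those chosen for $(R,P,J)$.
\end{itemize}
This is definable. It holds whenever the $v_j$ have a common length and $R_{\bm v}=P$.

We claim that, if $\gamma_{R,P}(\bm v)$ holds and $j,l$ are linked in $P$, then $|v_j|=|v_l|$. Suppose that $|v_j|<|v_l|$. Then $J\defeq\{k\in I:|v_k|\leq|v_j|\}$ is not a split of $P$. Put $n\defeq|v_j|+d$. We have $|v_k|+|\bm w_g|\leq n$ for $k\in J$, and $|v_k|\geq n$ for $k\notin J$. Therefore
\[\bm v(\bm w_g\bpi,\bm z)=\bm p_g\,\bm y(\bm z),\]
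where $\bm p_g\in(A^I)^n$ does not depend on $\bm z$, and $\bm y(\bm z)$ does not depend on $g$. Two of the words $\bm p_0,\ldots,\bm p_q$ lead the DPA for $R$ to the same state. No $\bm z$ distinguishes them, which contradicts $\gamma_{R,P}(\bm v)$.

Let $\approx$ be generated by the pairs $(v_j,v_l)$ such that, for some $R$ and $P$, the formula $\gamma_{R,P}(\bm v)$ holds and $j,l$ are linked in $P$. These pairs include all coupled pairs, and by the claim their members have equal lengths.
\end{proof}

\parag{Using large clusters}
An interleaving is an infinite object, so unrelated large clusters are not enough. We first arrange them along one branch.

\begin{lemma}\label{growth}
If the width is infinite, then $\CT$ has a branch $C_0,C_1,\ldots$ with $C_n\subseteq A^n$ and $\lim_n|C_n|=\infty$.
\end{lemma}
\begin{proof}
Call a cluster $C$ \emph{$k$-good} if, for every $L$, some downward path from $C$ consists of clusters of size at least $k$ and ends in one of size at least $L$. This depends only on the type of $C$. The root is $1$-good.

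Let $C$ be $k$-good, and choose such a path for every $L>k$. If infinitely many of these paths contain no cluster of size exactly $k$, then $C$ is $(k+1)$-good. Otherwise, for all large $L$, let $D_L$ be the cluster which follows the last cluster of size $k$ on the $L$th path. Since $|D_L|\leq k|A|$, infinitely many $D_L$ have the same type. The final segments of their paths show that the clusters of this type are $(k+1)$-good.

In both cases a $(k+1)$-good cluster can be reached from $C$ through clusters of size at least $k$. Concatenate these paths for $k=1,2,\ldots$.
\end{proof}

\begin{lemma}\label{relay}
If the width is infinite and an equivalence $\approx$ as in Lemma \ref{levels} is definable, then $\T$ has an interleaving.
\end{lemma}
\begin{proof}
Take the branch from Lemma \ref{growth}. A member of $C_n$ need not have descendants in all later clusters of this branch. We therefore build each class of the interleaving from finite paths, joined by $\approx$.

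Choose numbers $m_h$, $h\geq1$, such that $|C_n|\geq h|A|^{2h}$ for all $n\geq m_h$. Divide $\{n:n\geq m_1\}$ into consecutive intervals $H_0,H_1,\ldots$ of lengths $h_0,h_1,\ldots$ as follows. Put $h_0=1$. Put $h_{e+1}=h_e+1$ if $H_{e+1}$ begins at or after $m_{h_e+1}$, and $h_{e+1}=h_e$ otherwise. Then $\min H_e\geq m_{h_e}$ for all $e$, and $h_e$ increases weakly to infinity. Let $\ell(e,j)$ be the $j$th element of $H_e$.

Fix $e$, and put $n=\min H_e$ and $n'=\max H_{e+1}$. Since $n'-n\leq2h_e$ and $|C_{n'}|\geq h_e|A|^{2h_e}$, there are $h_e$ members of $C_{n'}$ with pairwise distinct prefixes of length $n$. Let $f_{e,j}$ and $g_{e,j}$ be the prefixes of the $j$th of them of lengths $\ell(e,j)$ and $\ell(e+1,j)$. They belong to $C_{\ell(e,j)}$ and $C_{\ell(e+1,j)}$, respectively. For $b\in\{0,1\}$, take as parameters
\[F_b\defeq\{f_{e,j}:e\equiv b\bmod 2,\ j\leq h_e\},\qquad G_b\defeq\{g_{e,j}:e\equiv b\bmod 2,\ j\leq h_e\}.\]
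If $e\equiv b\bmod 2$, then $f_{e,j}$ is the longest prefix of $g_{e,j}$ in $F_b$. Indeed, the nodes $f_{e',j'}$ with $e'\geq e+2$ are longer than $g_{e,j}$. Those with $e'<e$ are shorter than $f_{e,j}$. Those with $e'=e$ and $j'\neq j$ are not prefixes of $g_{e,j}$. Hence the set of all pairs $(f_{e,j},g_{e,j})$ is definable from the parameters.

The set $\bigcup_nC_n$ is infinite and closed under prefixes. By K\"onig's lemma, there is a play whose prefix $v_n$ of length $n$ belongs to $C_n$ for every $n$. Put $N\defeq\{v_n:n\geq m_1\}$. Relate $v\in N$ to $v'\in N$ if $v\approx f_{e,j}$ and $v'\approx g_{e,j}$ for some $e,j$. This definable relation consists exactly of the pairs $(v_{\ell(e,j)},v_{\ell(e+1,j)})$ with $j\leq h_e$. The equivalence it generates has the infinite classes $\{v_{\ell(e,j)}:e\in\Nat,\ h_e\geq j\}$, one for each $j\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
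If some available equivalence of infinite index is flat, then Lemma \ref{flat} gives an interleaving. Otherwise Lemmas \ref{levels} and \ref{relay} give one. Lemma \ref{arithmetic}, together with the reduction noted at the beginning of this section, completes the proof.
\end{proof}

\section{Recognising Finite Width}

\parag{The role of finitely many classes}
The assumption of finite index is not necessary for decidability. It does become necessary if decidability is to survive the addition of an irrelevant player. Let $M^+$ be $M$ with an additional player, whose preference is empty and whose two actions affect neither the states nor anyone's preferences.

\begin{corollary}
Let $M$ be a finite CGM with $\omega$-automatic preferences. The theory of $M^+$ is decidable iff every $\sim_i$ has finite index in $M$.
\end{corollary}
\begin{proof}
If all the indices are finite, then $M^+$ has width $1$. If $\sim_i$ has infinite index, then the two arguments of $<_i$ are linked. Whenever the arguments of a binary relation are linked, they are linked in its residual by some pair of letters, since otherwise the relation would be a finite union of rectangles. So for every $n$ they are linked in the residual by some pair $(u,v)$ of length $n$. In $M^+$, each of the $2^n$ histories which project to $u$ is coupled with each history which projects to $v$. Hence $M^+$ has infinite width.
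\end{proof}

\parag{Discounted sums}
An invertible Mealy automaton over $A$, with a given initial state, defines a permutation $g$ of $A^*$ which preserves length and the prefix order. It also defines a permutation of $A^\omega$. Gillibert \cite{Gil18} proved that, from a Turing machine and an input, one can compute such a $g$ which has finite order iff the machine halts.

\begin{theorem}\label{sigma}
It is $\Sigma^0_1$-complete to determine whether a finite CGM, with preferences given by automata, has finite width, or equivalently a decidable theory. Hardness holds for two players who maximise discounted sums of integer rewards, with a common discount factor which is the reciprocal of an integer.
\end{theorem}
\begin{proof}
Membership in $\Sigma^0_1$ follows from Lemma \ref{types}. For hardness, let $g$ be given by an invertible Mealy automaton over $A=\{0,\ldots,d-1\}$. Player 1 chooses the letters, and player 2 has a single action. Put
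\[\mathit{val}(x_0x_1\ldots)\defeq\sum_{n\geq0}x_n(d+1)^{-n}.\]
This function is strictly increasing in the lexicographic order. Let $g_0$ be the identity, and let $g_a\defeq g$ for $a\neq0$. On the play $ax$, player 1 receives $\mathit{val}(x)$ and player 2 receives $\mathit{val}(g_a(x))$. Both preferences are $\omega$-automatic. Up to a positive factor, the payoffs are discounted sums of rewards on the states of a finite CGM. Its states store $a$, the state of the Mealy automaton, and the latest input and output letters.

Let $|u|=|v|$. The residual of $<_1$ by $(au,bv)$ is the lexicographic order if $u=v$, and is empty or full otherwise. The residual of $<_2$ is the lexicographic order, up to a bijection in each argument, if $g_a(u)=g_b(v)$, and is empty or full otherwise. So $au$ and $bv$ are coupled iff $u=v$ or $g_a(u)=g_b(v)$. The clusters other than the root are therefore the sets $AO$, where $O$ is an orbit of $g$ on $A^*$. If the orbits have size at most $m$, then $g^{m!}$ is the identity. Conversely, a finite order of $g$ bounds the orbits. Thus the width is finite iff $g$ has finite order, and Gillibert's theorem applies.
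\end{proof}

\parag{Relations on nodes}
A relation on $A^*$ is \emph{automatic} if a finite automaton recognises it by reading its arguments in step, with the shorter ones padded.

\begin{corollary}
The $\MSO$ theory of $\angles{A^*,\angles{S_a:a\in A}}$, expanded by finitely many automatic relations on nodes, is either decidable or many-one equivalent to true second-order arithmetic. If the relations are the graphs of permutations given by invertible Mealy automata, then the theory is decidable iff these permutations generate a finite group.
\end{corollary}
\begin{proof}
Fix distinct letters $0,1$ and represent a node $u$ by the play $u10^\omega$. Every automatic relation on nodes is interdefinable with the resulting $\omega$-automatic relation on plays. So Theorem \ref{main} applies.

For the second claim, the graph of $g$ on nodes is interdefinable with its graph on plays, since $g(u)=v$ iff $g$ maps $uA^\omega$ onto $vA^\omega$. The residual of the latter graph by $(u,v)$ is the graph of a bijection if $v=g(u)$, and is empty otherwise. Hence the clusters are the orbits of the group. If the group is finite, they are bounded. If they have size at most $m$, then the homomorphisms from the group to the symmetric group of degree $m$ separate its elements. A finitely generated group has finitely many such homomorphisms, so the group is finite.
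\end{proof}

\section*{Concluding Remarks}

We have characterised the finite game models with $\omega$-automatic preferences whose $\QCTL^*_<$ theory is decidable. What matters is how many histories have to be followed together in order to compare their continuations. If this number is bounded, every definable solution concept with temporary coalitions admits finite-memory synthesis. If it is not, the theory has the degree of second-order arithmetic. Then it has no recursively enumerable axiomatisation, and the preference operator cannot be eliminated effectively.

The negative result concerns the whole language. Particular solution concepts may remain decidable on models of infinite width, as Nash equilibrium does in the turn-based games of \cite{BGR25}. Our proofs also rely on automata which read plays synchronously. They do not cover preferences such as mean payoff, which are not $\omega$-automatic in general.

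\end{document}
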